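\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand*{\DBern}{\mathrm{D}^{\mathrm{Bernoul}}}
\newcommand*{\Dexch}{\mathrm{D}^{\mathrm{exch}}}
\newcommand*{\DK}{\mathrm{D}^{\mathrm{Kolm}}}
\newcommand*{\KP}{\mathit{KP}}
\newcommand*{\one}{\mathbf{1}}

\title{On the Bernoulliness of a sequence and of its prefixes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note compares the Bernoulliness of an infinite binary sequence, in Martin-L\"of's sense,
  with the Bernoulliness deficiencies of its prefixes,
  in Vovk's sense or in the prefix-complexity version of Kolmogorov's.
  The criterion suggested by the case of a fair coin is correct for the sequences with frequency $p$
  if and only if Chaitin's number $\Omega$ is random relative to $p$,
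  and we find its worst-case error to within an additive constant.
  No monotone criterion can replace it:
  there is a non-Bernoulli sequence all of whose long prefixes have smaller deficiencies
  than the corresponding prefixes of a certain random sequence.
  Nevertheless, the deficiencies of the prefixes do determine the deficiency of the whole sequence
  to within an additive constant.
  Earlier work and proofs can be found in the appendix.
\end{abstract}

This note asks whether one can tell that an infinite sequence $\omega$ of 0s and 1s is Bernoulli
knowing only how Bernoulli each of its prefixes $\omega^n$ is.
For a fair coin the answer is given by the theorem of G\'acs \cite{Gacs:1980} and Miller and Yu \cite{Miller/Yu:2008}:
$\omega$ is Martin-L\"of random if and only if
\begin{equation}\label{eq:GMY}
  n-K(\omega^n\mid n)\le\KP(n)+O(1),
\end{equation}
where $K$ is plain and $\KP$ is prefix complexity.
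We will see what happens when the bias of the coin is unknown
and the left-hand side of \eqref{eq:GMY} is replaced by a Bernoulliness deficiency.

\paragraph{1.}
Let $2^*$ be the set of finite binary sequences, $|x|$ the length of $x\in2^*$,
and $f(x)$ the fraction of 1s in $x$.
For $p\in[0,1]$, let $B_p$ be the Bernoulli measure with parameter $p$ on the infinite binary sequences,
and let $B_p(x)$ be the probability of starting with $x$.
Logarithms are binary.

Suppose $x$ has length $n\ge1$ and contains $k$ 1s.
The deficiency of Kolmogorov \cite{Kolmogorov:1968} and Martin-L\"of \cite{Martin-Lof:1966} and its prefix version are
\begin{align*}
  \DK(x)&=\log\binom nk-K(x\mid n,k),\\
  \Dexch(x)&=\log\binom nk-\KP(x\mid n,k).
\end{align*}
Vovk's \emph{Bernoulliness deficiency} \cite{Vovk:2016} is $\DBern(x)=\inf_pD(x\mid B_p)$.
Here $D(x\mid B_p)$ is the largest, to within an additive constant, integer-valued function
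that is lower semicomputable in $x$ and $p$
and satisfies $\sum_{|x|=n}2^{D(x\mid B_p)}B_p(x)\le1$ for all $n$ and $p$.
As in \cite{Vovk:2016}, an algorithm receives $p$ from an arbitrary oracle producing rational approximations to it.

We have $\Dexch\le\DBern+O(1)$, and the difference can reach $\frac12\log n-O(1)$.
From now on $\Delta$ stands for either $\DBern$ or $\Dexch$; the theorems hold for both choices.
The function $n\mapsto\Delta(\omega^n)$ will be called the \emph{profile} of $\omega$.

\paragraph{2.}
A \emph{Bernoulli test} is a lower semicomputable function $t\ge0$ on the infinite sequences
such that $\int t\,dB_p\le1$ for all $p$.
Fix a Bernoulli test $t$ that is largest to within a constant factor and set $d(\omega)=\log t(\omega)$.
An infinite sequence $\omega$ is \emph{Bernoulli} if $d(\omega)<\infty$.
This is equivalent to the definition in \cite{Martin-Lof:1966},
and also to $\omega$ being Martin-L\"of random with respect to some $B_p$ with oracle $p$
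(see \cite{BGHRS:2011}, Section~4).
In this case $p$ is the \emph{frequency} $\lim_nf(\omega^n)$ of $\omega$.

Set $m(n)=2^{-\KP(n)}$ and $\Omega=\sum_{n\ge1}m(n)$; this number is Martin-L\"of random.
Let $m(n\mid p)$ be the largest, to within a constant factor, nonnegative function
that is lower semicomputable in $n$ and $p$ and satisfies $\sum_nm(n\mid p)\le1$ for all $p\in[0,1]$.
Set $\KP(n\mid p)=-\log m(n\mid p)$.
The number $p$ is \emph{low for $\Omega$} if $\Omega$ remains random with oracle $p$.
All computable $p$ and almost all $p$ are low for $\Omega$.
A random $p$ is low for $\Omega$ if and only if it is random relative to the halting problem \cite{NST:2005}.

In the theorems below, the terms $O(1)$ are bounded by constants that depend on neither $\omega$ nor $p$,
and both sides of an equality may be infinite.

\paragraph{3.}
Define $q(\omega)\in[0,1]$ as the following function of the profile:
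\[
  -\log q(\omega)
  =
  \limsup_{j\to\infty}\frac1j\limsup_{n\to\infty}
  \left[\Delta(\omega^{n+j})-\Delta(\omega^n)\right].
\]
The right-hand side is nonnegative since $\Delta$ is bounded below.

\begin{theorem}\label{thm:1}
  If $\omega$ has frequency $p$, then
  \begin{equation}\label{eq:thm1}
    d(\omega)=\sup_n\left[\Delta(\omega^n)-\KP(n\mid p)\right]+O(1).
  \end{equation}
  For every $\omega$, whether or not it has a frequency,
  \eqref{eq:thm1} holds with $q(\omega)$ in place of~$p$.
\end{theorem}

So the answer to our question is positive.
In particular, if the profiles of two sequences differ by a bounded function,
either both sequences are Bernoulli or neither is.
The criterion is indirect, however:
it extracts a real number from the steepest ascents of the profile and then uses it as an oracle.

\paragraph{4.}
The direct analogue of \eqref{eq:GMY} would be the finiteness of
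\[
  S(\omega)=\sup_n\left[\Delta(\omega^n)-\KP(n)\right].
\]
We always have $S(\omega)\le d(\omega)+O(1)$.
The next theorem says how much $S$ can miss.
Set
\[
  \gamma(p)=\log\sup_N\frac{\sum_{n\ge N}m(n\mid p)}{\sum_{n\ge N}m(n)}.
\]

\begin{theorem}\label{thm:2}
  For every $p\in[0,1]$,
  \[
    \sup_\omega\left[d(\omega)-S(\omega)\right]=\gamma(p)+O(1),
  \]
  where $\omega$ ranges over the sequences with frequency $p$ and $S(\omega)<\infty$.
\end{theorem}

The qualitative form of this result also covers Kolmogorov's original deficiency.

\begin{corollary}
  Let $D$ be any of $\DK$, $\Dexch$, $\DBern$.
  Every Bernoulli sequence satisfies
  \begin{equation}\label{eq:criterion}
    \sup_n\left[D(\omega^n)-\KP(n)\right]<\infty.
  \end{equation}
  For $p\in[0,1]$, the following are equivalent:
  \begin{itemize}
  \item[\textup{(a)}] every sequence with frequency $p$ that satisfies \eqref{eq:criterion} is Bernoulli;
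  \item[\textup{(b)}] $\gamma(p)<\infty$;
  \item[\textup{(c)}] $p$ is low for $\Omega$.
  \end{itemize}
\end{corollary}

One might try to repair \eqref{eq:criterion} by changing the threshold $\KP(n)$,
or by requiring the profile to be small in some other sense.
This cannot be done.

\begin{theorem}\label{thm:3}
  There exist a sequence $\xi$ that is Martin-L\"of random with respect to $B_{1/2}$
  and a sequence $\omega$ that is not Bernoulli such that
  \[
    \Dexch(\xi^n)-\DBern(\omega^n)\to\infty\qquad(n\to\infty).
  \]
\end{theorem}

Hence $\Delta(\xi^n)-\Delta(\omega^n)\to\infty$ for both choices of $\Delta$.
Bernoulliness is a property of the profile,
but this property is not \emph{monotone}: it is not inherited by profiles that are eventually smaller.

\paragraph{5.}
It remains to see which sequences have infinitely many Bernoulli prefixes,
i.e., infinitely many prefixes of bounded deficiency.
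Let $p'$ be the halting problem relative to the binary expansion of $p$.
Let $d'(\omega\mid p)$ be the logarithm of the universal nonnegative function
that is lower semicomputable with oracle $p'$ and has $B_p$-mean at most~1.
The same universal oracle machine is used for all $p$.

\begin{theorem}\label{thm:4}
  If $\omega$ is not Bernoulli, then $\Delta(\omega^n)\to\infty$.
  If $\omega$ is Bernoulli with frequency $p$, then
  \[
    \liminf_{n\to\infty}\Delta(\omega^n)=d'(\omega\mid p)+O(1).
  \]
\end{theorem}

The oracle here has to depend on $p$.
Indeed, given any oracle $A$, take $p\in(0,1)$ that computes $A$
and a sequence that is $B_p$-random with oracle $p$ but not with oracle $p'$.
This sequence passes all Bernoulli tests with oracle $A$, while its profile tends to infinity.

\appendix
\section{Historical background}

Martin-L\"of \cite{Martin-Lof:1966} defined both finite and infinite Bernoulli sequences,
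and the two notions have since been developed largely apart.
On the finite side, Vovk \cite{Vovk:2016} showed that the Kolmogorov--Martin-L\"of definition formalizes exchangeability,
and that Bernoulliness requires in addition the binomiality of the number of 1s.
Algorithm-free versions of this comparison are given in \cite{Vovk:2019,Vovk:2025}.
On the infinite side, Levin \cite{Levin:1973} introduced tests for classes of measures,
which are studied in detail in \cite{BGHRS:2011}.
Kjos-Hanssen \cite{Kjos-Hanssen:2010} proved that Martin-L\"of tests for $B_p$ do not need the oracle $p$.
The standard complexity criterion, on the other hand, is the Levin--Schnorr theorem relativized to $p$,
in which the complexities of the prefixes are measured with this oracle.
Porter \cite{Porter:2019} showed that several oracle-free conditions of that kind fail to characterize $B_p$-randomness.

For a fair coin, the relation between a sequence and its prefixes is well understood.
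Besides \eqref{eq:GMY}, there is G\'acs's exact formula for the deficiency of an infinite sequence
with respect to a computable measure (\cite{Gacs:1980}; \cite{BGHRS:2011}, Theorem~2.22).
Bienvenu, Downey, Nies, and Merkle \cite{BDNM:2015} proved that an upper semicomputable integer-valued function $g$
can replace $\KP$ in the criterion $n-K(\omega^n)\le\KP(n)+O(1)$
if and only if $\sum_n2^{-g(n)}$ is finite and random.
Miller \cite{Miller:2004} and Nies, Stephan, and Terwijn \cite{NST:2005} proved that a sequence
has infinitely many prefixes of nearly maximal plain complexity
if and only if it is random relative to the halting problem.
Quantitative versions of this result are given in \cite{BMSV:2012}.

\section{This note}

The finite deficiencies considered here are functions of the prefix alone,
and this is why the results just listed cannot simply be relativized.
Although $\DBern(x)$ is defined by tests with unlimited access to $p$,
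Theorem~3 of \cite{Vovk:2016} says that the infimum over $p$ is attained, to within a constant,
at an estimate computed from $x$.
A regularity of $\omega$ that can only be seen from remote digits of $p$ therefore enters the profile late,
and by then it may be hidden by the allowance $\KP(n)$.
Theorem~\ref{thm:2} measures this effect.
Theorem~\ref{thm:3} and the second part of Theorem~\ref{thm:1} describe a situation that does not arise for a fair coin,
where \eqref{eq:GMY} is a monotone criterion.

Several ideas are borrowed.
Formula \eqref{eq:thm1} is modelled on G\'acs's formula,
and its proof codes a piece of a test into the length of a prefix, as in \cite{Miller/Yu:2008}.
The corollary is the counterpart of the theorem of \cite{BDNM:2015}.
The equivalence of (b) and (c) in it follows at once from \cite{Miller:2009} and \cite{Bienvenu/Shen:2011}.
Paying for a test with the increments of $\Omega$, as in the proof of Theorem~\ref{thm:2},
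goes back to Ku\v cera and Slaman \cite{Kucera/Slaman:2001}.
Placing 0s at sparse positions that a sequence itself computes, as in the proof of Theorem~\ref{thm:3},
is a device used in \cite{BDNM:2015}.
Theorem~\ref{thm:4} extends the fair-coin results on the lower limit,
and its upper bound is the effective Fatou lemma of \cite{BMSV:2012}, which builds on \cite{Conidis:2012};
we repeat the argument to make the uniformity in $p$ clear.

\section{Proofs}

The letter $C$ denotes positive constants, not necessarily the same ones.
Unless stated otherwise, constants do not depend on $\omega$, $p$, or $n$.
We write $\sigma\sqsubseteq x$ if $\sigma$ is a prefix of $x$.
Let $U_{n,k}$ be the uniform distribution on the sequences of length $n$ with $k$ 1s,
and let $U_{n,k}(\sigma)$ be its probability of starting with $\sigma$.
Coupling sampling with and without replacement gives, for $|\sigma|\le n$,
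\begin{equation}\label{eq:coupling}
  \left|U_{n,k}(\sigma)-B_p(\sigma)\right|
  \le
  \frac{|\sigma|^2}{n}+|\sigma|\left|\frac kn-p\right|.
\end{equation}

Call $T(\omega,p)\ge0$ a \emph{uniform test} if it is lower semicomputable in $\omega$ and $p$
and $\int T(\cdot,p)\,dB_p\le1$ for all $p$.
We will use three standard facts.
\begin{itemize}
\item[(F1)]
  The function $\Delta$ is lower semicomputable, and $\sum_{|x|=n}2^{\Delta(x)}B_p(x)\le1$.
\item[(F2)]
  If $e:2^*\to[0,\infty)$ is lower semicomputable and its means under all $U_{n,k}$ are bounded by one constant,
  then $\Delta\ge\log e-O(1)$.
\item[(F3)]
  For a fixed uniform test $T$, we have $\log T(\omega,p)\le d(\omega)+O(1)$ whenever $\omega$ has frequency $p$.
\end{itemize}
For $\Dexch$, (F1) and (F2) are Kraft's inequality and the coding theorem.
For $\DBern$, they hold because an infimum over the compact set $[0,1]$ preserves lower semicomputability
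\cite{Levin:1973,BGHRS:2011}
and because the distribution of $\omega^n$ under $B_p$ is a mixture of the $U_{n,k}$.
To obtain (F3), add to $T$ the number of $n$ with $|f(\omega^n)-p|>n^{-1/3}$,
whose mean is bounded by Hoeffding's inequality.
The infimum of the sum over $p$ is a constant multiple of a Bernoulli test,
and the sum is infinite unless $p$ is the frequency of $\omega$.

By (F2), $\Delta\ge-O(1)$.
By (F1), $\sum_nm(n)2^{\Delta(\omega^n)}$ is a Bernoulli test, and so $S\le d+O(1)$.
Fix an integer $c_0\ge0$ such that $\KP(n)$ and $\KP(n\mid p)$ never exceed $2\log n+c_0$.

The \emph{von Neumann bits} \cite{Neumann:1951} of a sequence are obtained by splitting it into consecutive pairs,
discarding the pairs 00 and 11 and any unpaired last symbol, and replacing 01 by 0 and 10 by 1.
Under $U_{n,k}$, given that $x=\sigma y$ for a fixed $\sigma$ and that $y$ has at least $L$ von Neumann bits,
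the first $L$ of these bits are uniformly distributed.
Indeed, swapping the symbols in a pair of $y$ preserves both $U_{n,k}$ and the condition.

Call $x$ of length $n$ \emph{regular} if
\begin{itemize}
\item
  $|f(x^l)-f(x)|\le n^{-2/5}$ for all integers $l\in[n/2,n]$, and
\item
  for every $y$ with $1\le|y|\le\log n$,
  the fraction of $y$ among the first $\lfloor n/|y|\rfloor$ consecutive blocks of length $|y|$ in $x$
  is within $n^{-2/5}$ of $B_{f(x)}(y)$.
\end{itemize}

\begin{lemma}\label{lem:regular}
  There is a computable function $n_0$ with the following property.
  If $c\ge0$ is an integer and $\Delta(\omega^n)\le2\log n+c$ for all $n$,
  then $\omega$ has a frequency $p$ and, for all $n\ge n_0(c)$,
  the prefix $\omega^n$ is regular and $|f(\omega^n)-p|\le n^{-1/3}$.
\end{lemma}

\begin{proof}
  We have $U_{n,k}\le(n+1)B_{k/n}$, since $k$ is the most probable number of 1s under $B_{k/n}$.
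  Regularity consists of at most $3n$ conditions.
  Applying Hoeffding's inequality to each of them, with $k/n$ in place of $f(x)$,
  we see that the irregular sequences have $U_{n,k}$-probability at most $2^{-n^{1/6}}$ for all large $n$ and all $k$.
  By (F2), $\Delta(x)\ge n^{1/6}-O(1)$ for irregular $x$.
  Hence all $\omega^n$ are regular from some point on, and this point is computable from $c$.
  Beyond it, $|f(\omega^l)-f(\omega^n)|\le n^{-2/5}$ for $n\le l\le2n$.
  Summing over successive doublings of $n$ gives $|f(\omega^l)-f(\omega^n)|\le5n^{-2/5}$ for all $l\ge n$,
  which is at most $n^{-1/3}$ for large $n$.
\end{proof}

Set $[p]_r=2^{-r}\lfloor2^rp\rfloor$ and $r(n)=\lfloor\frac13\log n\rfloor$.
Let $G(n,k)$ be the set of multiples of $2^{-r(n)}$ in $[0,1]$ that are within $2\cdot2^{-r(n)}$ of $k/n$.
This set has at most 5 elements, and
\begin{equation}\label{eq:grid}
  |k/n-p|\le n^{-1/3}
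  \quad\Longrightarrow\quad
  [p]_{r(n)}\in G(n,k).
\end{equation}

Finally, fix computable rational approximations $m_n(l)$ to $m(l)$ that are nondecreasing in $n$,
positive for $l\le n$, and zero for $l>n$.
The numbers $\Omega_n=\sum_lm_n(l)$ increase from $\Omega_0=0$ to $\Omega$.

\subsection*{Proof of Theorem~\protect\ref{thm:1}}

The inequality $\ge$ in \eqref{eq:thm1} is (F3) for the uniform test $\sum_nm(n\mid p)2^{\Delta(\omega^n)}$.

For the opposite inequality, represent each set $\{t>2^i\}$, $i=0,1,\ldots$, effectively
as a disjoint union of cylinders given by sequences $\sigma$ of positive even length.
Enumerate all the resulting pairs as $(i_s,\sigma_s)$, $s=1,2,\ldots$, and call them \emph{requests}.
Set
\[
  \epsilon_s=2^{-s-i_s},
  \qquad
  w_s(p)=2^{i_s}\left(B_p(\sigma_s)+\epsilon_s\right).
\]
Since $\sum_{i\ge0}2^i\one\{t>2^i\}\le2t$, we have $\sum_sw_s(p)\le3$ for all $p$.
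Let $\delta_s=2^{-r_s}$, where $r_s$ is the least integer such that $|\sigma_s|2^{-r_s}\le\epsilon_s/2$.
Then
\begin{equation}\label{eq:stable}
  |p-\rho|\le\delta_s
  \quad\Longrightarrow\quad
  w_s(\rho)/2\le w_s(p)\le2w_s(\rho).
\end{equation}
Choose computable $N_1<N_2<\cdots$ so that, for all $n\ge N_s$:
\begin{itemize}
\item[(N1)]
  $n\ge n_0(i_s+c_0)$, $n^{-1/3}\le\delta_s/2$, and $|\sigma_s|^2/n\le\epsilon_s/2$;
\item[(N2)]
  if $\sigma_sy$ is regular, has length $n$, and $\delta_s/2\le f(\sigma_sy)\le1-\delta_s/2$,
  then $y$ has at least $L_n:=2\lceil\log n\rceil$ von Neumann bits.
\end{itemize}
Condition (N2), which is only needed for Theorem~\ref{thm:2},
can be met because regularity gives a number of von Neumann bits that is linear in $n$.
By the maximality of $m(\cdot\mid p)$,
\begin{equation}\label{eq:weight}
  w_s(p)\le Cm(N_s\mid p).
\end{equation}

Say that $\omega$ \emph{meets} request $s$
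if $\sigma_s\sqsubseteq\omega$ and $\Delta(\omega^n)\le2\log n+i_s+c_0$ for all $n$.
Let such an $\omega$ have frequency $p$, and let $k_n$ be the number of 1s in $\omega^n$.
Lemma~\ref{lem:regular}, \eqref{eq:coupling}, and (N1) give
\begin{equation}\label{eq:small}
  U_{n,k_n}(\sigma_s)\le2^{-i_s}w_s(p)\qquad(n\ge N_s).
\end{equation}
Apply (F2) to the function that equals $1/U_{n,k}(\sigma_s)$
when $x$ has length $n=N_s$, contains $k$ 1s, and extends $\sigma_s$, and that equals 0 otherwise.
We obtain
\begin{equation}\label{eq:direct}
  \Delta(\omega^{N_s})\ge i_s-\log w_s(p)-O(1).
\end{equation}

Let $R$ be the supremum in \eqref{eq:thm1}.
Since $R\ge-O(1)$, it suffices to show that $R\ge i-O(1)$ for every integer $i\ge0$ with $R\le i<d(\omega)$.
For such an $i$, the sequence $\omega$ meets some request $s$ with $i_s=i$,
and \eqref{eq:weight} and \eqref{eq:direct} give the required bound.
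This proves \eqref{eq:thm1}.

The second part of the theorem rests on the following lemma.

\begin{lemma}\label{lem:slope}
  If $\Delta(\omega^n)-2\log n$ is bounded above and $\omega$ has frequency $p\in(0,1)$,
  then $q(\omega)=\min(p,1-p)$.
\end{lemma}

\begin{proof}
  In this proof constants may depend on $p$.
  Fix $j\ge2$ and write $\omega^n=x$ and $\omega^{n+j}=xy$, where $x$ contains $k$ 1s and $y$ contains $l$ 1s.
  We claim that, for all sufficiently large $n$,
  \begin{equation}\label{eq:increment}
    \Delta(xy)-\Delta(x)\le-\log B_p(y)+O(\log j),
  \end{equation}
  with equality to within $O(\log j)$ when $y$ is $0^j$ or $1^j$.

  As $n\to\infty$, we have $\log\binom{n+j}{k+l}-\log\binom nk=-\log B_p(y)+o(1)$.
  Given $j$ and $l$, the pairs $(n,k)$ and $(n+j,k+l)$ determine each other, and $xy$ determines $x$.
  Therefore
  \[
    \KP(xy\mid n+j,k+l)\ge\KP(x\mid n,k)-O(\log j),
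  \]
  with equality to within $O(\log j)$ for constant $y$.
  This proves the claim for $\Dexch$.

  For $\DBern$ we use Theorems~1 and~2 of \cite{Vovk:2016}.
  For $k/n$ in a fixed closed subinterval of $(0,1)$, they say that
  \begin{align*}
    \DBern(x)&=\log\binom nk-\KP(x\mid n,k,b)+b+O(1),\\
    b&=\tfrac12\log n-\KP(k\mid n,\kappa)+O(1),
  \end{align*}
  where the integer $b$ is the binomiality deficiency of $k$
  and $\kappa=\lfloor\sqrt n\arccos(1-2k/n)\rfloor$ is the index of the element of Vovk's partition containing $k$.
  For large $n$, passing from $x$ to $xy$ changes $\kappa$ by at most~1,
  and so changes $b$ by $O(\log j)$.
  The previous argument now applies, with the change in $b$ given along with $j$ and $l$.

  By Lemma~\ref{lem:regular}, both $0^j$ and $1^j$ occur in $\omega$ infinitely often.
  Hence the upper limit of the left-hand side of \eqref{eq:increment} is $-j\log\min(p,1-p)+O(\log j)$.
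\end{proof}

Now consider \eqref{eq:thm1} with $q(\omega)$ in place of $p$.
If $S(\omega)=\infty$, both sides are infinite, because $\KP(n\mid q)\le\KP(n)+O(1)$ for all $q$.
If $S(\omega)<\infty$, then $\omega$ has a frequency $p$ by Lemma~\ref{lem:regular}.
For $p\in(0,1)$, use Lemma~\ref{lem:slope} and $\KP(n\mid1-p)=\KP(n\mid p)+O(1)$.
For $p\in\{0,1\}$, we have $\KP(n\mid p)=\KP(n)+O(1)$, so that $\omega$ is Bernoulli by the first part
and hence constant.
Its profile is then bounded by (F1), which gives $q(\omega)=1\in\{p,1-p\}$.
\qed

\subsection*{Proof of Theorem~\protect\ref{thm:2}}

Write $\tau(N)=\sum_{n\ge N}m(n)$ and $\tau_p(N)=\sum_{n\ge N}m(n\mid p)$, and note that $\gamma(p)\ge-O(1)$.
Set $a_n=\Omega_n-\Omega_{n-1}+n^{-2}$.
This computable sequence satisfies
\begin{equation}\label{eq:supply}
  \sum_na_n<3,
  \qquad
  a_n\le Cm(n),
  \qquad
  \sum_{n\ge N}a_n\ge\Omega-\Omega_{N-1}\ge\tau(N).
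\end{equation}

\emph{The upper bound.}
A request can no longer be paid for at the single length $N_s$, as $m(N_s)$ may be much less than $w_s(p)$.
Instead we share each $a_n$ among the requests with $N_s\le n$, giving priority to those that have received least
in proportion to their weights.

For $\rho\in[0,1]$, set $v_s=w_s([\rho]_{r_s})$.
Define the amounts $y_{s,n}$ received by time $n$ as follows: $y_{s,n}=0$ for $n<N_s$, and
\[
  y_{s,n}=\max(y_{s,n-1},\theta_nv_s)\qquad(n\ge N_s).
\]
Here $\theta_n>0$, for $n\ge N_1$, is the unique number such that $\sum_s(y_{s,n}-y_{s,n-1})=a_n$.
All these numbers are rational.
By (N1), $N_s\le n$ implies $r_s\le r(n)$.
So the process up to time $n$ depends on $\rho$ only through $[\rho]_{r(n)}$, and is computable from it.

Let us check that, for $\rho=p$, every $y_{s,\infty}:=\lim_ny_{s,n}$ satisfies
\begin{equation}\label{eq:served}
  y_{s,\infty}\ge2^{-\gamma(p)}w_s(p)/C.
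\end{equation}
We have $y_{s,\infty}=\theta v_s$, where $\theta=\sup_{n\ge N_s}\theta_n$.
Let $N\ge N_1$ be the least number such that $\theta_n\le\theta$ for all $n\ge N$.
If there are requests $s'$ with $N_{s'}<N$, then $\theta_{N-1}>\theta$, and they receive nothing from time $N$ on.
Every other request $s'$ receives at most $\theta v_{s'}$ in total.
By \eqref{eq:supply}, \eqref{eq:stable}, and \eqref{eq:weight},
\[
  \tau(N)\le\sum_{n\ge N}a_n\le\theta\sum_{s':N_{s'}\ge N}v_{s'}\le C\theta\tau_p(N).
\]
Since $v_s\ge w_s(p)/2$, this proves \eqref{eq:served}.

The payment for a request is spread over many lengths, whereas $S$ looks at one length at a time.
We therefore let the von Neumann bits of the sequence choose a length at which to use the payment.
For a closed interval $I\subseteq[0,1]$, let $\phi^\rho_{s,n}(I)$ be the sum of $2^j$ over all integers $j$ such that
\[
  y_{s,n-1}<2^j(1+u)\le y_{s,n}\quad\text{for some }u\in I.
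\]
For each $j$, the $u\in[0,1]$ satisfying these inequalities form an interval, which is empty if $2^j>y_{s,n}$.
The lengths of these intervals, multiplied by $2^j$, add up to $y_{s,n}-y_{s,n-1}$.
Hence the average of $\phi^\rho_{s,n}(I)$ over the closed dyadic intervals $I$ of length $2^{-L_n}\le n^{-2}$ is at most
\[
  y_{s,n}-y_{s,n-1}+4n^{-2}y_{s,n}.
\]
The sum of these bounds over $s$ is at most $a_n+12n^{-2}\le13a_n$.

For $x$ of length $n$ with $k$ 1s, set
\[
  e(x)=\frac1{a_n}\sum_{\rho\in G(n,k)}\ \sum_{s}\frac{\phi^\rho_{s,n}(I_s(x))}{U_{n,k}(\sigma_s)}.
\]
The inner sum is over the $s$ such that $N_s\le n$, $\sigma_s\sqsubseteq x$,
and the part of $x$ after $\sigma_s$ has at least $L_n$ von Neumann bits;
$I_s(x)$ is the closed dyadic interval determined by the first $L_n$ of them.
The function $e$ is lower semicomputable.
Since these bits are uniformly distributed, its mean under $U_{n,k}$ is at most $5\cdot13$.

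Now let $\omega$ have frequency $p$, where $\gamma(p)<\infty$.
As before, it suffices to show that $S(\omega)\ge i-\gamma(p)-O(1)$ for every integer $i\ge0$ with $S(\omega)\le i<d(\omega)$.
For such an $i$, the sequence $\omega$ meets a request $s$ with $i_s=i$.

Suppose first that $p$ is within $\delta_s$ of some $\rho\in\{0,1\}$.
Then $w_s(p)\le2w_s(\rho)\le Cm(N_s)$, and \eqref{eq:direct} gives $S(\omega)\ge i-O(1)$.

Otherwise, by Lemma~\ref{lem:regular}, (N1), and (N2), the interval $I_s(\omega^n)$ is defined for all $n\ge N_s$.
All these intervals contain the number $u$ whose binary digits are the von Neumann bits of the part of $\omega$ after $\sigma_s$.
Run the process with $\rho=p$ and choose $j$ with $2^{j+1}<y_{s,\infty}\le2^{j+2}$.
There is $n\ge N_s$ such that $y_{s,n-1}<2^j(1+u)\le y_{s,n}$.
By \eqref{eq:grid}, the term with $\rho=[p]_{r(n)}$ is present in $e(\omega^n)$.
Using \eqref{eq:small}, \eqref{eq:served}, and \eqref{eq:supply}, we get
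\[
  e(\omega^n)
  \ge
  \frac{2^j}{a_n2^{-i}w_s(p)}
  \ge
  \frac{2^{i-\gamma(p)}}{Cm(n)}.
\]
By (F2), $\Delta(\omega^n)-\KP(n)\ge i-\gamma(p)-O(1)$, as required.

\emph{The lower bound.}
For $p\in\{0,1\}$ we have $\gamma(p)=O(1)$, and it suffices to take a constant sequence.
Let $p\in(0,1)$.
Set $F=\sum_nF_n$, where
\begin{multline*}
  F_n(\omega)
  =
  m(n)2^{\Delta(\omega^n)}
  +\one\left\{|f(\omega^n)-p|>n^{-1/3}\right\}\\
  +\one\left\{\DK(\omega^n)>\KP(n)\right\}.
\end{multline*}
The last term is included for the sake of the corollary; counting descriptions shows that its mean is at most $2m(n)$.
The function $F_n$ depends only on $\omega^n$, and $\int F_n\,dB_p\le Cm(n)$.
If $F(\omega)<\infty$, which is true almost surely, then $\omega$ has frequency $p$ and $S(\omega)\le\log F(\omega)$.

By symmetry we may assume $p\le1/2$.
Let $E_M$ be the event that the symbols in positions $M+1,\ldots,2M$ are all 1s.
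The function
\[
  T(\omega,\rho)=\sum_{M:\,\omega\in E_M}m(M\mid\rho)\rho^{-M}
\]
is a uniform test.
Fix $N$ and set $E=\bigcup_{M\ge N}E_M$.
This event is independent of the first $N$ symbols, and $0<B_p(E)\le2^{1-N}\le C\tau(N)$.
Treating the terms with $n<N$ and $n\ge N$ separately, we obtain
\[
  \int_EF\,dB_p\le CB_p(E)+C\tau(N)\le C\tau(N),
\]
whereas $\int_ET(\cdot,p)\,dB_p\ge\tau_p(N)$.
So there is $\omega$ with $F(\omega)<\infty$ and $T(\omega,p)/F(\omega)\ge\tau_p(N)/(C\tau(N))$.
By (F3),
\[
  d(\omega)-S(\omega)\ge\log\frac{\tau_p(N)}{\tau(N)}-O(1).
\]
It remains to take the supremum over $N$.
\qed

\subsection*{Proof of the corollary}

Bernoulli sequences satisfy \eqref{eq:criterion} for $D=\Delta$ because $S\le d+O(1)$.
They satisfy it for $D=\DK$ because the number of $n$ with $\DK(\omega^n)>\KP(n)$, divided by 2, is a Bernoulli test.
Theorem~\ref{thm:2} and $\Dexch\le\DK+O(1)$ show that (b) implies (a).

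Suppose (b) fails.
Then $p$ is not computable, and in particular $p\in(0,1)$.
We will construct $\omega$ with $F(\omega)<\infty$ and $d(\omega)=\infty$, where $F$ is as above with $\Delta=\DBern$.
This refutes (a) for all three deficiencies.

Choose uniformly computable disjoint infinite sets of positions, the $M$th of which lies beyond position $M$.
This time let $E_M$ be the event that some initial segment of the von Neumann bits of the subsequence on the $M$th set
determines a closed dyadic interval contained in $[0,m(M\mid p))$.
These events are open and independent, $B_p(E_M)=m(M\mid p)$,
and $\sum_M\one_{E_M}$, considered as a function of $\omega$ and $p$, is a uniform test.

Write $\bar F(x)$ for the $B_p$-mean of $F$ given that $\omega$ starts with $x$.
Starting from the empty sequence $x_0$ and $M_0=0$, we choose proper extensions $x_l$ of $x_{l-1}$ and numbers $M_l>M_{l-1}$
such that the cylinder of $x_l$ lies in $E_{M_l}$ and $\bar F(x_l)\le\bar F(x_{l-1})+2^{-l}$.
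Given $x=x_{l-1}$, let $N>\max(|x|,M_{l-1})$ and $E=\bigcup_{M\ge N}E_M$.
This event is independent of the first $N$ symbols, and $B_p(E)\ge1-\exp(-\tau_p(N))\ge\tau_p(N)/2$.
So the mean of $F$ given both $x$ and $E$ is at most
\[
  \bar F(x)+\frac{C\tau(N)}{B_p(x)\tau_p(N)}.
\]
Since $\gamma(p)=\infty$, we can choose $N$ so that the last term is at most $2^{-l}$.
The conditioning event is a disjoint union of cylinders of proper extensions of $x$,
each contained in one $E_M$ with $M\ge N$.
On one of them the mean of $F$ does not exceed its mean on the union, and this gives $x_l$ and $M_l$.

Let $\omega$ be the limit of the $x_l$.
Every partial sum of $F(\omega)$ is at most $\bar F(x_l)$ for large $l$, so $F(\omega)\le\bar F(x_0)+1<\infty$.
In particular, $\omega$ has frequency $p$.
It lies in infinitely many $E_M$, and so $d(\omega)=\infty$ by (F3).

It remains to compare (b) and (c).
For a fixed $p$, the function $\KP(n\mid p)$ agrees, to within a constant depending on $p$,
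with prefix complexity relative to the binary expansion of $p$.
(For rational $p$ the oracle is immaterial.
For irrational $p$, a computation that uses finitely many digits can be attached to the open dyadic interval they determine.)
Miller's theorem (\cite{Miller:2009}; see also \cite{BDNM:2015}, Theorem~2.3) thus says that
$p$ is not low for $\Omega$ exactly when $m(n\mid p)/m(n)\to\infty$.
In this case $\gamma(p)=\infty$.

For the converse we use Theorem~11 of \cite{Bienvenu/Shen:2011}, relativized to $p$.
It says that $\Omega$ is not random with oracle $p$ if, for every rational $\epsilon>0$,
one can effectively find a sequence $h_n\ge0$, lower semicomputable with oracle $p$,
such that $\sum_nh_n<\epsilon$ and $\Omega-\Omega_N\le\sum_{n\ge N}h_n$ for some $N$.
By \eqref{eq:supply}, $\Omega-\Omega_N\le C\tau(N)$.
So if $\gamma(p)=\infty$, we can take $h_n=\epsilon m(n\mid p)/2$.
\qed

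\subsection*{Proof of Theorem~\protect\ref{thm:3}}

The sequence $\omega$ will carry $\Omega$ in its frequency, where it makes no contribution to the deficiency,
and $\xi$ will carry it in its von Neumann bits, where it does.

For $\alpha\in(0,1)$, set $p=\alpha/1000$ and $\nu_0=1$.
Let $\nu_i$ be the least $n\ge2\nu_{i-1}$ with $\Omega_n\ge[\alpha]_{3i}$, or $\infty$ if there is none.
Let $i_n(\alpha)\le\log n$ be the number of $i\ge1$ with $\nu_i\le n$.

For each $n$, divide $[0,1)$ into half-open intervals $J_p(x)$ of lengths $B_p(x)$, $|x|=n$, in lexicographic order.
For $z\in[0,1)$, let $\eta=\eta(\alpha,z)$ be the sequence with $z\in J_p(\eta^n)$ for all $n$.
Let $\omega(\alpha,z)$ be obtained from $\eta$ by writing 0s in the positions $\nu_1,\nu_2,\ldots$ that are finite.
If $z$ is uniformly distributed, $\eta$ has distribution $B_p$.
Since $1-p\ge1/2$, the probability that $\omega(\alpha,z)^n=x$ is then at most $2^{i_n(\alpha)}B_p(x)$.
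Set
\[
  g_n(\alpha,z)
  =
  2^{i+\DBern(\omega(\alpha,z)^n)}\,
  \one\left\{[\alpha]_{3i}=[\Omega_n]_{3i}\right\},
  \quad\text{where } i=i_n(\alpha).
\]
Integrating first over $z$, by (F1), and then over $\alpha$, we obtain
\[
  \iint g_n\,dz\,d\alpha\le\sum_{i\ge0}4^i8^{-i}=2.
\]

Let $\ell=\lfloor n/10\rfloor$.
Call an open dyadic square $Q\subseteq(0,1)^2$ of side $2^{-\ell}$ \emph{good}
if $\ell\ge3\log n$ and $\eta(\alpha,z)^n$ is constant on $Q$.
This property is expressed by polynomial inequalities with rational coefficients,
and so is decidable by Tarski's theorem.
On a good square, $[\alpha]_{3i}$ is constant for all $i\le\log n$.
Hence $g_n$ is constant there, and its value is lower semicomputable from $n$ and $Q$.

For $x$ of length $n$, the first $2\ell$ von Neumann bits of $x$ determine a square $Q$:
the odd-numbered bits are digits of $\alpha$ and the even-numbered bits are digits of $z$.
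Let $e(x)$ be the value of $g_n$ on $Q$ if these bits exist and $Q$ is good, and let $e(x)=0$ otherwise.
The mean of $e$ under every $U_{n,k}$ is at most 2, so that $\Dexch\ge\log e-O(1)$ by (F2).

Now take $\alpha=\Omega$.
All $\nu_i$ are finite, as $\Omega$ is irrational.
Thus $i_n(\Omega)\to\infty$, and the indicator in $g_n(\Omega,z)$ equals~1 because $[\Omega]_{3i}\le\Omega_n<\Omega$.
Almost every $z$ is irrational and has the following properties:
\begin{itemize}
\item
  $\eta$ has frequency $p$, and therefore $B_p(\eta^n)\ge2^{-n/20}$ for large $n$
  (the binary entropy of $p<0.001$ is less than $0.012$);
\item
  for large $n$, the distance from $z$ to the ends of $J_p(\eta^n)$ is at least $n^{-2}B_p(\eta^n)$
  (by the Borel--Cantelli lemma).
\end{itemize}
The ends of $J_p(x)$ are probabilities of events involving $n$ symbols, and so are $n$-Lipschitz functions of $p$.
Since $(n+1)2^{-\ell}<n^{-2}2^{-n/20}$ for large $n$, the square containing $(\Omega,z)$ is good for all large $n$.

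Choose such a $z$ and a sequence $\zeta$ so that the pair $(z,\zeta)$ is Martin-L\"of random with oracle $\Omega$.
By van Lambalgen's theorem, the triple $(\Omega,z,\zeta)$ is random.
Let $\xi$ be obtained from $\zeta$ by rewriting each of its consecutive pairs that equals 01 or 10, again as 01 or 10,
so that the von Neumann bits of $\xi$ are the interleaved digits of $\Omega$ and $z$.
This map is computable and sends the uniform measure to $B_{1/2}$, so $\xi$ is random.
The prefix $\xi^n$ has $(1/4+o(1))n$ von Neumann bits, which is eventually more than $2\ell$.
For $\omega=\omega(\Omega,z)$ and all large $n$, we conclude that
\[
  \Dexch(\xi^n)
  \ge
  \log g_n(\Omega,z)-O(1)
  =
  \DBern(\omega^n)+i_n(\Omega)-O(1).
\]

The prefixes $\omega^n$ and $\eta^n$ differ in at most $\log n$ positions, so $\omega$ has frequency $p=\Omega/1000$.
It has 0s on an infinite set of positions that is computable from $p$.
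Hence it is not $B_p$-random with oracle $p$, and so not Bernoulli.
\qed

\subsection*{Proof of Theorem~\protect\ref{thm:4}}

A \emph{basic} function is a nonnegative rational-valued function of finitely many symbols of $\omega$.
Write $t=\sup_jt_j$ for a computable nondecreasing sequence of basic functions with $t_0=0$.
For $x$ of length $n$ with $k$ 1s, set $e(x)=t_j(x)$,
where $j\le n$ is the largest index such that $t_j$ depends only on the first $n$ symbols and has $U_{n,k}$-mean at most~2.
By \eqref{eq:coupling} with $p=k/n$, each fixed $j$ satisfies these conditions for all large $n$ and all $k$.
So (F2) gives $\liminf_n\Delta(\omega^n)\ge d(\omega)-O(1)$, which proves the first statement.

Now write $2^{d'(\cdot\mid p)}=\sup_jt_j$,
where the nondecreasing basic functions $t_j$ are computed from $p'$ by a fixed machine.
By the limit lemma, which is uniform in the oracle,
there is a computable family of basic functions $t_{j,r,\rho}$
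such that, for all $p$ and $j$, we have $t_{j,r,[p]_r}=t_j$ for all large $r$.
For $x$ as above, set
\[
  e(x)=\sum_{\rho\in G(n,k)}\ \max_{l\le j(\rho)}t_{l,r(n),\rho}(x).
\]
Here $j(\rho)\le n$ is the largest index for which the maximum depends only on the first $n$ symbols
and has $U_{n,k}$-mean at most~2; the term is omitted if there is no such index.
The mean of $e$ is at most 10.
If $\omega$ is Bernoulli with frequency $p$, then Lemma~\ref{lem:regular} and \eqref{eq:grid} show that
$[p]_{r(n)}\in G(n,k_n)$ for large $n$.
By \eqref{eq:coupling}, for each $j$ we then have $e(\omega^n)\ge t_j(\omega)$ for large $n$.
By (F2), $\liminf_n\Delta(\omega^n)\ge d'(\omega\mid p)-O(1)$.

For the opposite inequality we follow \cite{BMSV:2012}.
Start from the functions $h_n(\omega)=2^{\Delta(\omega^n)}$
and go through all pairs $(N,c)$, where $N\ge1$ is an integer and $c>0$ is rational.
Before step $j\ge1$, all $h_n$ will have $B_p$-means at most $2-2^{1-j}$.
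At step $j$, let $u$ be the constant function $c$, and ask $p'$ whether
\[
  \int\max(h_n,u)\,dB_p>2-2^{-j}\quad\text{for some }n\ge N.
\]
If so, find such an $n$, replace $u$ by $\min(h_n,u)$, and ask again.
Each replacement decreases the mean of $u$ by more than $2^{-j}$, so the answer eventually becomes negative.
At that point set $u_j=u$ and replace $h_n$ by $\max(h_n,u_j)$ for all $n\ge N$.
After each step the $h_n$ are still uniformly lower semicomputable, so $p'$ can indeed answer the questions.

The function $\sup_ju_j$ is lower semicomputable with oracle $p'$, uniformly in $p$.
Its mean is at most~2, since any finite number of the $u_j$ are dominated by one of the modified $h_n$.
If $2^{\Delta(\omega^n)}\ge c$ for all $n\ge N$, then $u_j(\omega)=c$ at the step corresponding to $(N,c)$.
Therefore
\[
  \liminf_n\Delta(\omega^n)\le\log\sup_ju_j(\omega)\le d'(\omega\mid p)+O(1),
\]
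which completes the proof.
\qed

\renewcommand\refname{Additional references}

\end{document}
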